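# Design-free entropy decay of the block Gibbs sampler for heavy-tailed linear mixed models, for typical data and starting points

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a convergence bound for the three-block Gibbs sampler of robust linear mixed models that is uniform over all design matrices. The latent variances are assumed self-decomposable, with a logarithmic moment and an approximation property. This covers the Student-$t$ law with any degrees of freedom and the slash, normal-generalized inverse Gaussian, variance-gamma and horseshoe laws. Suppose that the data come from the model and that the chain starts at a point drawn from the posterior. Then the expected Kullback–Leibler divergence of the $n$-step law from the posterior is at most $m\,\omega(n)+I_\lambda$, where $m$ is the number of latent weights. The sequence $\omega(n)$, which is not explicit, tends to zero and depends only on the mixing laws and on the number of coordinates that share a weight. The term $I_\lambda$ is logarithmic in the size of the model for a fixed number of variance components with gamma or Wishart priors. Heavy-tailed errors and unknown unstructured covariance matrices are allowed. Two lower bounds, with known variance components, delimit the result. For tail index below two, some designs with $q$ random effects need $\exp(c\log^2q)$ iterations in total variation. For some contaminated normal laws and designs, the entropy bound itself fails for exponentially many iterations.

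## 1 Introduction

Robust mixed models attach a latent precision weight to each random effect, subject or error (Pinheiro et al., 2001; Rosa et al., 2003). The usual Gibbs sampler updates in turn the variance components, the weights, and all the effects jointly. The last update is an exact normal draw, so it is natural to hope that the design has little influence on convergence. Heavy tails make the posterior multimodal, however, and a general design couples the modes in an arbitrary way.

The qualitative theory is well developed. Extending work on normal random effects (Román and Hobert, 2012), de la Cruz and Humeniy (2026a) proved geometric ergodicity for the usual mixing laws and every design, under conditions on the gamma priors. They later treated several components, shared weights and heavy-tailed errors (de la Cruz and Humeniy, 2026b,c); see also Awadelkarim et al. (2026). The rates depend on the design and the data, and drift arguments tend to degenerate in high dimension (Qin and Hobert, 2021). De la Cruz and Humeniy (2026a) close by asking for bounds that survive as the number of subjects increases.

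The closest results of that kind restrict the design. Papaspiliopoulos et al. (2020) and Jin and Hobert (2022) consider normal random effects with structured designs. Ascolani and Zanella (2024) obtain dimension-free mixing times, for data generated by the model, in two-level models with conditionally independent groups. Entropy contraction is known under strong log-concavity, at a rate governed by the condition number (Ascolani et al., 2024). For priors that are not log-concave, Montanari and Wu (2023, 2024) construct other samplers, for random designs or under spectral conditions.

Here the design is unrestricted, and the hypothesis is placed on the mixing law. There are three contributions.

1. **An entropy inequality with design-free constants** for self-decomposable latent variances satisfying (H1)–(H2) below (Theorem 1). For data from the model and a starting point drawn from the posterior, a number of iterations that depends on neither the design nor the dimension makes the divergence per weight arbitrarily small, apart from a term due to the variance components (Theorem 2).
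2. **A design-free bound on Monte Carlo error**, in the same setting, for bounded functions of the individual effects and weights, averaged over subjects and centred given the variance components (Corollary 2).
3. **Two lower bounds** for known variance components (Theorem 3). For Cauchy or horseshoe random effects, no polynomial bound in total variation holds for all designs. For suitable contaminated normal laws, which are not self-decomposable, the conclusion of Theorem 2 is false. Thus families that are all geometrically ergodic behave very differently in high dimension, and the weight of the tails does not explain the difference.

The upper bounds do not cover arbitrary starting points or misspecified data, and their rate is not explicit.

The proof rests on a notion of leverage, which in a normal model is a diagonal entry of a hat matrix. Information that the sampler is slow to forget cannot increase the total leverage. Self-decomposability makes each leverage strictly increasing in translation-invariant information. It also lets us enlarge slowly forgotten information, by rescaling the model and adding noise, until it is translation invariant. Hence there is no such information.

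Several tools come from elsewhere. The form of the inequality is modelled on approximate tensorization (Caputo et al., 2015). Exploiting small entropy dissipation is the theme of Liu et al. (2024), and revealing coordinates in random order follows Montanari (2008). Information is compared in the manner of Blackwell (1953). The traps in Theorem 3 are versions of the overlap gap in sparse regression (Gamarnik and Zadik, 2022).

Section 2 defines the model and the sampler, Section 3 gives the results, and Section 4 proves them. Section 5 concerns Monte Carlo error, and Section 6 lists open questions. Appendix A states the external results that we use.

## 2 Model and block Gibbs sampler

### 2.1 The model

Let $Y=X\beta+Zu+e$, where $X$ and $Z$ are arbitrary $N\times p$ and $N\times q$ matrices. Split the coordinates of $(\beta,u,e)$ into vectors $v_0,v_1,\dots,v_m$. For $i\ge1$, the *block* $v_i$ has dimension $k_i\le\bar k$, while $v_0$ has any dimension. Given $\lambda$ and $\eta=(\eta_1,\dots,\eta_m)$, these vectors are independent, with
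$$
v_0\sim \mathrm N(\mu_0,\Sigma_0(\lambda)),\qquad v_i\sim \mathrm N(0,\eta_i^{-1}\Sigma_i(\lambda)),\quad 1\le i\le m. \tag{1}
$$
The matrices $\Sigma_i(\lambda)$ are positive definite. A priori, $\lambda,\eta_1,\dots,\eta_m$ are independent, $\lambda$ has any proper distribution, and $\eta_i\sim H_i$. The $H_i$ belong to a finite set $\mathcal H$ of laws on $(0,\infty)$. We call $(k_i,H_i)$ the *type* of block $i$.

The model of de la Cruz and Humeniy (2026a) has $v_0=(\beta,e)$, $v_i=u_i$ and $\lambda=(\lambda_e,\lambda_u)$. Other choices give multivariate Student-$t$ random effects with an unknown covariance matrix, heavy-tailed errors, or one weight shared by the random effects and the errors of a subject.

### 2.2 The sampler and its distance from the posterior

Put $\theta=(\beta,u)$. One iteration draws $\lambda$, then $\eta$, then $\theta$, each from its full conditional. Write $\Phi^{(n)}=(\lambda^{(n)},\eta^{(n)},\theta^{(n)})$ for the chain, $P_Y$ for its kernel and $\pi_Y$ for the posterior.

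Throughout, $Y$ has its marginal distribution under (1), and $\Phi^{(0)}\sim\pi_Y$. For example, $\Phi^{(0)}$ may be the parameter value that generated the data. We study
$$
J_n=\mathrm E\,\mathrm{KL}\big(P_Y^n(\Phi^{(0)},\cdot)\,\big\|\,\pi_Y\big)=I(\Phi^{(0)};\Phi^{(n)}\mid Y),
$$
where $I$ denotes mutual information. The divergence is computed for the chain started at a single point, and only then averaged.

### 2.3 Standard form

For fixed $\lambda$, let $w_i=\Sigma_i(\lambda)^{-1/2}v_i$ and $\xi=\Sigma_0(\lambda)^{-1/2}(v_0-\mu_0)$. After a known shift of $Y$, the model becomes
$$
Y=Bx,\qquad x=(\xi,w_1,\dots,w_m),\qquad \xi\sim \mathrm N(0,I),\qquad w_i\mid\eta_i\sim \mathrm N(0,\eta_i^{-1}I), \tag{2}
$$
for some matrix $B$. Here $\xi$ and the pairs $(\eta_i,w_i)$ are independent.

A *record* is a random element $O$ of a standard Borel space that is conditionally independent of $\eta$ given $x$. We identify it with a Markov kernel applied to $x$. Its *dissipation* is
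$$
\mathcal D(O)=I(O;x\mid\eta,Y).
$$
This is the information about $O$ that is lost when the weights are drawn from $x$ and $x$ is discarded.

## 3 Main results

### 3.1 Conditions on the mixing distribution

A positive random variable $V$ is *self-decomposable* if, for each $c\in(0,1)$, there is an independent $U\ge0$ such that $c^2V+U$ has the law of $V$. Let $\eta\sim H$ and $V=1/\eta$. We call $H$ *regular* if $V$ is self-decomposable and $\mathrm E V^a<\infty$ for every real $a$. The conditions are:

- **(H1)** $V$ is self-decomposable and $\mathrm E|\log V|<\infty$.
- **(H2)** For each $\vartheta\in(0,1)$ there is a regular law $H'$ with $H\ge(1-\vartheta)H'$.

Under (H1), $\iota=\max I(w_i;\eta_i)$ is finite, the maximum being over types. Indeed, $I(w_i;\eta_i)$ is the differential entropy of $\log|w_i|$ minus that of $\log|g|$ for a standard normal vector $g$, and $\mathrm E\big|\log|w_i|\big|<\infty$.

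### 3.2 Entropy decay

**Theorem 1.** *Suppose that every $H\in\mathcal H$ satisfies (H1)–(H2). For each $\epsilon>0$ there is $C=C(\mathcal H,\bar k,\epsilon)<\infty$ such that, in every model (2) and for every record $O$,*
$$
I(O;\eta\mid Y)\le\epsilon m+C\,\mathcal D(O). \tag{3}
$$

Let $I_\lambda=I(\lambda;\eta,\theta\mid Y)$, which is zero when $\lambda$ is known.

**Theorem 2.** *Suppose that every $H\in\mathcal H$ satisfies (H1)–(H2). There is a sequence $\omega(n)\downarrow0$, depending only on $\mathcal H$ and $\bar k$, such that in every model (1)*
$$
J_n\le m\,\omega(n)+I_\lambda\qquad(n\ge1).
$$

No assumption is made on $N$, $p$, $q$, the rank or conditioning of the designs, or the signal-to-noise ratio.

### 3.3 Verifying the conditions

**Proposition 1.**

*(a) Conditions (H1)–(H2) hold if $V=a+V_0$, where $a\ge0$ and $V_0$ has a density proportional to*
$$
v^{\alpha-1}(1+v)^{-b}e^{-\chi/v-\psi v},\qquad \alpha\in\mathbb R,\quad b,\chi,\psi\ge0. \tag{4}
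$$

*(b) Suppose that $\lambda$ consists of independent Wishart (or gamma) precision matrices. Suppose that the $l$th has order $j_l$ and, up to the weights, is the precision of $n_l$ conditionally independent vectors. Then*
$$
I_\lambda\le\sum_l\Big\{\tfrac14j_l(j_l+1)\log(1+n_l)+c_l\Big\},
$$
*where $c_l$ depends only on $j_l$ and the prior degrees of freedom.*

Generalized inverse Gaussian variances, including gamma and inverse gamma ones, have $a=b=0$. The slash law with parameter $\nu$ has $a=\alpha=1$, $b=\nu+1$ and $\chi=\psi=0$. The horseshoe has $a=\chi=\psi=0$, $\alpha=\frac12$ and $b=1$. We obtain the following.

**Corollary 1.** *Consider the model of de la Cruz and Humeniy (2026a), whose precisions have gamma priors with shapes $a_e$ and $a_u$. Let the random effects be Student-$t$, slash, normal-generalized inverse Gaussian, variance-gamma or horseshoe, with any fixed parameters. Then, for all $X$ and $Z$,*
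$$
J_n\le q\,\omega(n)+\tfrac12\log(1+N)+\tfrac12\log(1+q)+c(a_e,a_u),
$$
*where $\omega(n)\downarrow0$ depends only on the mixing law.*

### 3.4 Limits of the result

**Theorem 3.** *Let $Y=Zu+e$, with standard normal errors, scalar random effects $u_i\mid\eta_i\sim\mathrm N(0,\eta_i^{-1})$ and $\eta_i\sim H$.*

*(a) Suppose that $\Pr(|u_1|>t)\sim c_Ht^{-d}$ as $t\to\infty$, with $c_H>0$ and $0<d<2$. There are $c>0$ and a sequence of designs with $q\to\infty$ such that*
$$
\min_{n\le\exp(c\log^2q)}\mathrm E\,\big\|P_Y^n(\Phi^{(0)},\cdot)-\pi_Y\big\|_{\mathrm{TV}}\longrightarrow1 .
$$

*(b) Let $H=\nu\delta_\gamma+(1-\nu)\delta_1$, where $\nu>0$ is sufficiently small and $\gamma>0$ is sufficiently small given $\nu$. There are $c>0$ and a sequence of designs with $q\to\infty$ such that $J_n\ge cq$ for $1\le n\le e^{cq}$.*

Part (a) applies to the horseshoe and to Student-$t$ laws with fewer than two degrees of freedom. For these laws, all but a small fraction of the initial information disappears in bounded time, while the remainder can persist for a superpolynomial time.

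## 4 Proofs

We use freely the chain rule and the data-processing inequality for mutual information. Sections 4.1–4.3 concern model (2).

### 4.1 Rescaling with fresh noise

Fix $c\in(0,1)$. Take $U_i$ as in the definition of self-decomposability of $1/\eta_i$, and standard normal vectors $g_0,\dots,g_m$, all independent of each other and of $(\eta,x)$. Put $\zeta_0=(1-c^2)^{1/2}g_0$, $\zeta_i=U_i^{1/2}g_i$ and
$$
x'=cx+\zeta,\qquad 1/\eta_i'=c^2/\eta_i+U_i,\qquad Y'=Bx'=cY+B\zeta. \tag{5}
$$
Then $(\eta',x')$ has the law of $(\eta,x)$. No $U_i$ vanishes almost surely, so each $\zeta_i$ has full support. Laplace transforms show that $\zeta_i\to0$ in probability as $c\uparrow1$.

Given a record $O$, let $O'$ be obtained by applying its kernel to $x'$ with fresh randomness. Now let $c$ be random, equal to $1-2^{-j}$ with probability $2^{-j}$ for $j\ge1$, and define the record
$$
O^+=(O,c,\zeta,O').
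$$

For $\sigma\in L^1(\mathbb R^{k_i})$, let $\|\sigma\|_{O,i}$ be the total mass of the variation of the signed measure
$$
\int\mathrm{Law}(O,Y\mid w_i=w)\,\sigma(w)\,dw .
$$
This is a seminorm bounded by $\|\sigma\|_1$. Let $T_{c,h}\sigma$ be the image of $\sigma$ under $w\mapsto cw+h$.

**Lemma 1.** *We have $\mathcal D(O^+)\le2\mathcal D(O)$ and*
$$
\mathrm E\big[\|T_{c,\zeta_i}\sigma\|_{O,i}-\|\sigma\|_{O,i}\big]_+\le\|\sigma\|_{O^+,i}-\|\sigma\|_{O,i}. \tag{6}
$$

*Proof.* Given $(x,\eta)$, the variables $O$ and $(c,\zeta,O')$ are independent. Hence
$$
\mathcal D(O^+)\le\mathcal D(O)+I(c,\zeta,U,O';x\mid\eta,Y).
$$
Since $(c,\zeta,U)$ is independent of $(x,\eta)$, the last term equals $I(O';x'\mid G)$, where $G=(\eta,Y,c,\zeta,U)$. Now $G$ determines $(\eta',Y')$, and $O'$ is independent of $G$ given $x'$. Therefore
$$
I(O';x'\mid G)\le I(O';x',G\mid\eta',Y')=I(O';x'\mid\eta',Y')=\mathcal D(O).
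$$

For (6), condition on $c$ and on $\zeta_i=h$, which are part of $O^+$ and independent of $w_i$. If $w_i=w$, then $w_i'=cw+h$, and the other components of $x'$ have their prior law. So $(O',Y')$ has the law of $(O,Y)$ given $w_i=cw+h$. Both $(O,Y)$ and $(O',Y')$ are functions of $(O^+,Y)$, and taking images does not increase total variation. Thus
$$
\|\sigma\|_{O^+,i}\ge\mathrm E\max\big\{\|\sigma\|_{O,i},\|T_{c,\zeta_i}\sigma\|_{O,i}\big\}.\qquad\square
$$

### 4.2 Leverage

Fix a type $(k,H)$ with $H$ regular and not a point mass. Let $\varphi_v$ be the $\mathrm N(0,vI_k)$ density, and put
$$
f=\mathrm E\varphi_V,\qquad s(w)=-\nabla\log f(w)=\mathrm E(\eta\mid w)\,w,\qquad r_z(w)=\frac{f(w-z)}{f(w)}.
$$

**Lemma 2.** *There is $L<\infty$ with $|s(w)|\le L|w|$. The map $z\mapsto r_z$ is continuously differentiable into $L^2(f)$, with derivative $s$ at zero. Moreover $\|r_z\|_{L^2(f)}=\exp\{o(|z|^2)\}$ as $|z|\to\infty$.*

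*Proof.* Write $f(w)=f(0)e^{-\Psi(|w|^2)}$. Laplace transforms are log-convex, so $\Psi$ is concave. It is increasing, with $\Psi(0)=0$ and $\Psi'(0)<\infty$, which bounds $s$. Also $\Psi(t)=o(t)$ as $t\to\infty$, because $V$ is unbounded (A1).

If $|z|\le|w|/16$, concavity gives $\Psi(|w-z|^2)\ge\frac78\Psi(|w|^2)$. Otherwise $\Psi(|w|^2)\le\Psi(256|z|^2)$. In both cases
$$
r_z(w)\le e^{\Psi(256|z|^2)}\{f(0)/f(w)\}^{1/8}.
$$
The last factor is in $L^4(f)$, since a density with all moments has an integrable square root. The remaining claims follow from $\nabla_zr_z(w)=r_z(w)s(w-z)$ and dominated convergence. $\square$

A *random posterior* is a random probability measure $\mu$ on $\mathbb R^k$ whose mean has density $f$. Define its seminorm and its *leverage* by
$$
\|\sigma\|_\mu=\mathrm E|\mu(\sigma/f)|,\qquad \ell(\mu)=\mathrm E\Big[\mu(s)\cdot\int w\,\mu(dw)\Big].
$$
Call $\mu$ *invariant* if $\|\sigma\|_\mu$ is unchanged by translations of $\sigma\in L^1(\mathbb R^k)$.

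Put $\mu_i^O=\mathrm{Law}(w_i\mid O,Y)$ and $\mu_i^0=\mathrm{Law}(w_i\mid Y)$. The seminorm of $\mu_i^O$ is $\|\cdot\|_{O,i}$. The random posterior $\mu_i^0$ is invariant, because translating $w_i$ merely translates $Y$.

**Lemma 3.** *Let $\mu$ and $\mu^0$ be invariant random posteriors with $\mathrm E(\mu\mid\mu^0)=\mu^0$. Then $\ell(\mu)\ge\ell(\mu^0)$, with equality only if $\mu=\mu^0$ almost surely.*

*Proof.* Let $R_z=\mu(r_z)$, which is positive with mean one, and let $a=\mu(s)$ and $K(z)=-\mathrm E\log R_z$.

*Step 1: the gradient of $K$.* We have
$$
\mathrm E\Big[R_y\log\frac{R_y}{R_z}\Big]=\int_1^\infty\mathrm E(R_y-bR_z)_+\frac{db}b+\int_0^1\mathrm E(bR_z-R_y)_+\frac{db}b .
$$
This is at most the divergence between two translates of $f$, which is finite by Lemma 2. Since $\mathrm E|R_y-bR_z|=\|f(\cdot-y)-bf(\cdot-z)\|_\mu$, invariance shows that it depends only on $z-y$. It therefore equals $K(z-y)$. Consequently
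$$
K(z+y)-K(z)=-\mathrm E[R_{-z}\log R_y]\ge\mathrm E[R_{-z}(1-R_y)]=-y\cdot\mathrm E[aR_{-z}]+o(|y|),
$$
locally uniformly in $z$, by Lemma 2. Replacing $(z,y)$ by $(z+y,-y)$ gives the opposite inequality. Hence $K$ is continuously differentiable, with $\nabla K(z)=-\mathrm E[aR_{-z}]$.

*Step 2: a formula for the leverage.* Draw $W$ from $\mu$, so that $\ell(\mu)=\mathrm E[a\cdot W]$. For standard normal $g$, put
$$
b_t(w)=-\frac{\nabla(f*\varphi_t)(w)}{f(w)}=t^{-1/2}\,\mathrm E\big[g\,r_{\sqrt t g}(w)\big].
$$
Step 1 and the symmetry of $g$ give
$$
\mathrm EK(\sqrt v g)=\tfrac12\int_0^v\mathrm E[a\cdot b_t(W)]\,dt .
$$
The growth bound in Lemma 2 justifies the exchange of integrals.

Let $c_0$ and $\kappa$ be as in (A1). Apply the identity there to $\phi(v)=\varphi_v(w)/v$ and multiply by $w/f(w)$. This yields
$$
w=c_0s(w)+\int_0^\infty\kappa(t)b_t(w)\,dt .
$$
Every term is a non-negative multiple of $w$, so $\int\kappa(t)|b_t(w)|\,dt\le|w|$ and Fubini's theorem applies again. As $\kappa$ decreases to zero, $\kappa(t)=\varrho((t,\infty))$ for almost every $t$, where $\varrho$ is a non-zero measure. We conclude that
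$$
\ell(\mu)=c_0\,\mathrm E|a|^2+2\int\mathrm EK(\sqrt v g)\,\varrho(dv). \tag{7}
$$

*Step 3: comparison.* Formula (7) also holds for $\mu^0$. Jensen's inequality shows that neither $\mathrm E|a|^2$ nor $K(z)$ increases when $\mu$ is replaced by $\mu^0$. If the leverages agree, strict convexity of $-\log$ gives $\mu(r_z)=\mu^0(r_z)$ almost surely for almost every $z$, and then for every $z$ by continuity. The Fourier transform of $f$ is positive. By (A3), the $r_z$ span a dense subspace of $L^1(f)$, so $\mu=\mu^0$. $\square$

The next lemma bounds the total leverage in the opposite direction. It uses nothing about $B$ except linearity.

**Lemma 4.** *Suppose that all mixing laws are regular and not point masses. There is $C_0$, depending only on the types, such that for every record $O$ and every $t\in(0,1]$,*
$$
\sum_{i=1}^m\{\ell(\mu_i^O)-\ell(\mu_i^0)\}\le C_0tm+\mathcal D(O)/t .
$$

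*Proof.* Let $Q=\mathrm{diag}(I,\eta_1I,\dots,\eta_mI)$ be the precision of $x$ given $\eta$. If $Bv=0$, then $v^TQx$ and $Y$ are uncorrelated given $\eta$. Hence $v^TQx\sim\mathrm N(0,v^TQv)$ given $(\eta,Y)$.

The vector $\Delta=\mathrm E(x\mid O,Y)-\mathrm E(x\mid Y)$ satisfies $B\Delta=0$. Apply the variational formula for relative entropy to the function $t\Delta^TQx$, comparing the law of $x$ given $(O,\eta,Y)$ with its law given $(\eta,Y)$. After averaging,
$$
\mathrm E[\Delta^TQx]\le\tfrac t2\,\mathrm E[\Delta^TQ\Delta]+\mathcal D(O)/t .
$$
Write $\Delta=(\Delta_0,\dots,\Delta_m)$. Since $O$ is a record, $\mathrm E(\eta_iw_i\mid x,O)=s(w_i)$. The left side therefore equals
$$
\mathrm E|\Delta_0|^2+\sum_{i=1}^m\{\ell(\mu_i^O)-\ell(\mu_i^0)\}.
$$
On the right, $\mathrm E[\Delta^TQ\Delta]=\mathrm E|\Delta_0|^2+\sum_i\mathrm E[\eta_i|\Delta_i|^2]$, and each summand is at most $4(\mathrm E\eta_i^2\,\mathrm E|w_i|^4)^{1/2}$. The terms in $\Delta_0$ can be dropped because $t\le1$. $\square$

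### 4.3 Proof of Theorem 1

*Step 1: individual weights, for regular laws.* We show that for every $\epsilon>0$ there is $C$ such that
$$
\sum_{i=1}^mI(O;\eta_i\mid Y)\le\epsilon m+C\,\mathcal D(O). \tag{8}
$$
Blocks with a constant weight can be absorbed into $\xi$, so we assume there are none. Each term on the left is at most $\iota$.

Suppose that (8) fails for every $C$. Then there is a sequence of models and records along which $\mathcal D(O)/m\to0$, while the left side exceeds $\epsilon m$. Choose integers $M\to\infty$ so slowly that $2^M\mathcal D(O)/m\to0$. Define $O_0=O$ and $O_{j+1}=O_j^+$. By Lemma 1,
$$
\max_{j\le M}\mathcal D(O_j)/m\to0 .
$$

Pass to a subsequence along which the proportion of each type converges. Fix a type with positive limiting proportion. Independently of everything else, choose $i$ uniformly among the blocks of that type and $j$ uniformly in $\{0,\dots,M-1\}$. Consider the pair $(\mu_i^{O_j},\mu_i^0)$. Both members have mean $f$, so their joint laws are tight. Along a further subsequence, common to all these types, the pair converges in law to some $(\mu,\mu^0)$. These are random posteriors, and $\mathrm E(\mu\mid\mu^0)=\mu^0$.

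For any random posterior, $g\mapsto\mu(g)$ is a contraction from $L^1(f)$ to $L^1$ and from $L^2(f)$ to $L^2$. Approximation by bounded continuous functions therefore shows that the seminorms and the leverages converge. In particular, $\mu^0$ is invariant.

We claim that $\mu$ is invariant too. Average (6), applied to $O_j$, over $i$ and $j$. The right side telescopes and is at most $\|\sigma\|_1/M$. Convexity of $[\,\cdot\,]_+$ and dominated convergence give
$$
\mathrm E\big[\|T_{c,\zeta_i}\sigma\|_\mu-\|\sigma\|_\mu\big]_+=0 .
$$
The map $(c,h)\mapsto T_{c,h}\sigma$ is continuous into $L^1$, and $\zeta_i$ has full support. Thus $\|T_{c,h}\sigma\|_\mu\le\|\sigma\|_\mu$ for all $h$ and for a sequence of values of $c$ tending to one. In the limit, no translation increases the seminorm. Applying this also to the inverse translation proves the claim.

By Lemma 3, $\ell(\mu)-\ell(\mu^0)\ge0$ for each of these types. By Lemma 4, the average of the differences, weighted by the limiting proportions, is at most zero. Types of vanishing proportion do not contribute, because leverages are bounded. So every difference vanishes, and $\mu=\mu^0$.

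Since $\iota<\infty$, each type has a finite quantization $[\eta_i]$ of its weight with $I(w_i;\eta_i\mid[\eta_i])\le\epsilon/2$. Then
$$
I(O;\eta_i\mid Y)\le I(O;[\eta_i]\mid Y)+I(O,Y;\eta_i\mid[\eta_i])\le I(O_j;[\eta_i]\mid Y)+\epsilon/2 .
$$
The conditional probabilities of the cells are the integrals of fixed bounded functions against $\mu_i^{O_j}$ and $\mu_i^0$. Shannon entropy is continuous, so $\mu=\mu^0$ forces the average of $I(O_j;[\eta_i]\mid Y)$ to tend to zero. This contradicts the choice of the sequence and proves (8).

*Step 2: all weights, for regular laws.* Reveal the weights in a uniformly random order. If $S_j$ is a uniform subset of size $j$, the chain rule gives
$$
I(O;\eta\mid Y)=\sum_{j=0}^{m-1}\mathrm E_{S_j}\frac1{m-j}\sum_{i\notin S_j}I(O;\eta_i\mid\eta_{S_j},Y).
$$
Given $\eta_{S_j}$, the revealed blocks are normal and can be absorbed into $\xi$. The result is a model (2) with $m-j$ blocks. In it $O$ is still a record, and its dissipation has mean $\mathcal D(O)$. By (8), the $j$th term is at most $\min\{\iota,\epsilon+C\mathcal D(O)/(m-j)\}$. Use the first bound when $m-j\le\epsilon m$ and the second otherwise. The sum is at most $\epsilon(1+\iota)m+C\mathcal D(O)/\epsilon$, which gives (3).

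*Step 3: general laws.* By (H2), write $H=(1-\vartheta)H'+\vartheta H''$ with $H'$ regular. Attach to each $\eta_i$ a mixture label, drawn given $\eta_i$ independently of everything else. Put $\tilde\eta_i=\eta_i$ if the label is $H''$, and $\tilde\eta_i=0$ otherwise. Then
$$
I(O;\eta\mid Y)\le I(O;\tilde\eta\mid Y)+I(O;\eta\mid\tilde\eta,Y).
$$
The first term is at most $\sum_iI(w_i;\tilde\eta_i)$. If $f$ is the density of $w_i$,
$$
I(w_i;\tilde\eta_i)\le-\log(1-\vartheta)+\mathrm E\big[\mathrm{KL}(\varphi_{1/\eta_i}\|f)\,1\{\tilde\eta_i\ne0\}\big].
$$
The divergence has mean at most $\iota$, and the event has probability $\vartheta$. So we can fix $\vartheta$ to make this bound at most $\epsilon/2$ for every type.

Given $\tilde\eta$, the blocks labelled $H''$ are normal and the others have regular laws. The dissipation again has mean $\mathcal D(O)$. Step 2 bounds the second term by $\epsilon m/2+C\mathcal D(O)$. $\square$

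### 4.4 Proof of Theorem 2

We may assume $I_\lambda<\infty$. Put $O=\Phi^{(0)}$ and $(\lambda^*,\eta^*)=(\lambda^{(n+1)},\eta^{(n+1)})$. Let $x$ be the standardized vector determined by $(\lambda^*,\theta^{(n)},Y)$. Every update preserves the posterior. Hence, given $\lambda^*$, the pair $(\eta^*,x)$ follows a model (2), in which $O$ is a record.

The last update uses only $(\lambda^*,\eta^*,Y)$, and the first uses only $(\eta^{(n)},\theta^{(n)},Y)$. Thus
$$
J_{n+1}=I(O;\lambda^*,\eta^*\mid Y)\le I_\lambda+I(O;\eta^*\mid\lambda^*,Y).
$$
In particular $J_1\le I_\lambda+\iota m$. For $n\ge1$, data processing gives
$$
J_n\ge I(O;\lambda^*,\eta^*,\theta^{(n)}\mid Y)=J_{n+1}+I(O;x\mid\lambda^*,\eta^*,Y).
$$
Apply Theorem 1 conditionally on $\lambda^*$. Its constant does not depend on $\lambda^*$, so
$$
J_{n+1}\le I_\lambda+\epsilon m+C(J_n-J_{n+1}).
$$
Iterating,
$$
J_n\le I_\lambda+m\Big\{\epsilon+\iota\Big(\frac C{1+C}\Big)^{n-1}\Big\}.
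$$
Let $\omega(n)$ be the infimum over $\epsilon$ of the expression in braces. $\square$

### 4.5 Proof of Proposition 1

(a) By (A2), $V_0$ is self-decomposable, and hence so is $a+V_0$. The logarithmic moment is clear from (4). Multiply the density of $V_0$ by $e^{-t(v+1/v)}$ and divide by the normalizing constant $z_t$. The result has the form (4) and defines a regular law $H'$. We have $H\ge z_tH'$, and $z_t\to1$ as $t\downarrow0$.

(b) We have $I_\lambda\le I(\lambda;\eta,\theta,Y)$, which is the prior entropy of $\lambda$ minus the mean entropy of its full conditional. For a matrix $\Lambda$ of order $j$, compute entropies relative to the invariant measure $|\Lambda|^{-(j+1)/2}d\Lambda$. The entropy of a Wishart law then depends only on $j$ and its degrees of freedom $2\alpha$. Its density has maximum $(\alpha/e)^{j\alpha}/\Gamma_j(\alpha)$, which is $O(\alpha^{j(j+1)/4})$ by Stirling's formula. The entropy is at least minus the logarithm of this maximum. The full conditionals are independent Wishart laws whose degrees of freedom are increased by $n_l$, and the bound follows. $\square$

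### 4.6 Proof of Theorem 3

We first construct a trap in the model $Y=Zu+r\xi$, where $Z$ is an $N\times q$ matrix of independent standard normal entries. Dividing by $r$ restores standard errors. In this subsection $k$ is a positive integer and $b>0$ is a threshold.

**Lemma 5.** *There are absolute constants $\delta\in(0,\frac1{100})$ and $c_1,C_1,R_0>0$ with the following property. Suppose that $q\Pr(|u_1|\ge b/2)\le5k$ and $R=\log(q/k)\ge R_0$. Put $r=\delta b\sqrt k$, $N=\lceil C_1kR\rceil$, $S=\{i:|u_i|\ge b\}$ and*
$$
E=\big\{k\le|S|\le2k,\ |u_{S^c}|\le r,\ |u|\le\delta^{-4}r\big\},\qquad\mathcal B=\big\{u':|u'_S-u_S|\le18r\big\}.
$$
*Start the chain at $u$, and let $\tilde u$ be an independent posterior draw. Then, for $n\ge1$,*
$$
\Pr(E,\ u^{(t)}\notin\mathcal B\text{ for some }t\le n)+\Pr(E,\ \tilde u\in\mathcal B)\le9n\varepsilon, \tag{9}
$$
*where $\varepsilon=e^{-c_1N/4}+\Pr(|u|>re^{c_1N/4}/8)$.*

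*Proof.* Let $T$ be a set of at most $N/20$ columns, and let $\Pi_T$ project onto the orthogonal complement of their span. By (A4) and chi-square tail bounds, there is an absolute $c_1\le1$ such that, for large $N$, each of the following fails with probability at most $e^{-c_1N}$:

- $\sigma_{\min}(Z_T)\ge\sqrt N/2$;
- $\chi^2_N\le4N$;
- $|v|\le2|\Pi_Tv|$, for a centred spherical normal vector $v$ independent of $Z_T$.

Put $\alpha=38^2\delta^2$, $C_1=4\alpha/c_1$ and $A=2\delta^{-8}$. Choose $\delta$ so small that $\alpha\le\frac14$ and $2C_1(3+\frac12\log A)\le\frac12$.

For a vector $u'$, let $L(u')=\{i:|u_i'|\ge b/2\}$. Let $\mathcal N(u')$ consist of the sets $T$ with $|T|\le2k$ and $|T\setminus L(u')|\le\alpha k$. If $R_0$ is large, then $N$ is large, $40k\le N\le2C_1kR$, and
$$
|\mathcal N(u')|\le\Big(\frac{eN}{2k}\Big)^{2k}\Big(\frac{eq}{\alpha k}\Big)^{\alpha k}\le e^{2\alpha kR}\le e^{c_1N/2}\qquad\text{whenever }|L(u')|\le N.
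$$
Under the prior, $\Pr(|L(u')|>N)\le(5ek/N)^N\le e^{-N}$. Each index in $S\setminus L(u')$ contributes at least $b^2/4$ to $|u'_S-u_S|^2$. Hence, on $E$,
$$
|u'_S-u_S|\le19r\quad\Longrightarrow\quad S\in\mathcal N(u'). \tag{10}
$$

*The chain stays in $\mathcal B$.* Call $u'$ *good* if $|Y-Z_Tu'_T|\le2|\Pi_TY|$ for every $T\in\mathcal N(u')$. If $u'$ has the posterior law given $(Z,Y)$, then $(Z,u',Y)$ has the law of $(Z,u,Y)$. Given $u'$, the residual $Y-Z_Tu_T'$ is then spherical normal and independent of $Z_T$. A union bound shows that $u'$ is good except with probability $2e^{-c_1N/2}$.

On $E$, outside an event of probability $2e^{-c_1N}$, we have $|Y-Z_Su_S|\le3r\sqrt N$ and $\sigma_{\min}(Z_S)\ge\sqrt N/2$. Suppose also that $u'$ is good and $|u_S'-u_S|\le19r$. By (10), $|Y-Z_Su'_S|\le6r\sqrt N$. Thus $|Z_S(u'_S-u_S)|\le9r\sqrt N$, and $u'\in\mathcal B$. It follows that a sequence of good points that starts at $u$ and has steps of length at most $r$ never leaves $\mathcal B$.

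We interpolate the chain by such a sequence. Given $(Z,Y,\eta^{(t+1)})$, the states $u^{(t)}$ and $u^{(t+1)}$ are independent with the same normal law. Write them as $\bar u+z$ and $\bar u+z'$, where $\bar u$ is the mean. Every point $\bar u+z\cos\phi+z'\sin\phi$ has the posterior law. Divide $[0,\pi/2]$ into $M=\lceil e^{c_1N/4}\rceil$ equal parts. All resulting steps have length at most $r$ if $|z|,|z'|\le Mr/4$. Since $z$ has the law of $(u^{(t)}-u^{(t+1)})/\sqrt2$, this fails with probability at most $4\Pr(|u|>Mr/8)$. Including the chance that one of the $M$ new points is not good, each iteration fails with probability at most $4\varepsilon$. So the first term of (9) is at most $(4n+2)\varepsilon$.

*The posterior gives $\mathcal B$ little mass.* Discard the event $|L(\tilde u)|>N$ and the part of $E$ on which $|Y|^2>4NAr^2$. Their total probability is at most $2\varepsilon$. On what remains, the density of $Y$ given $(Z,u)$ is at most $A^{N/2}e^{2N}$ times the $\mathrm N(0,Ar^2I)$ density.

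If $Y$ is drawn from the latter law, $\tilde u$ is independent of $u$. Given its size, $S$ is uniform, and on $E$ it has at least $\binom qk\ge e^{kR}$ possible values. By (10), the remaining probability is at most
$$
A^{N/2}e^{2N}e^{2\alpha kR-kR}\le e^{-N}\le\varepsilon .
$$
Adding the bounds gives (9). $\square$

*Proof of (a).* Apply Lemma 5 with $q_0$ columns. Take $k=\lfloor c_2\log q_0\rfloor$, with $c_2$ chosen below, and define $b$ by $q_0\Pr(|u_1|>b)=k$. The hypotheses hold for large $q_0$, since $2^d<5$. Here $N\asymp\log^2q_0$, and the polynomial tail bound gives $\varepsilon\le e^{-c_3N}$ for some $c_3>0$.

Fix $\tau\in(0,1)$ with $\frac d{2-d}\tau^{2-d}<\delta^2/2$. Consider the event that exactly $k$ coordinates have modulus in $[b,2b]$ and all others have modulus at most $\tau b$. For large $q_0$ its probability is at least
$$
\{(1-2^{-d})/2\}^k\exp(-2\tau^{-d}k).
$$
Conditionally on it, $\mathrm E|u_{S^c}|^2\sim\frac d{2-d}\tau^{2-d}kb^2$; this is where $d<2$ is needed. By Markov's inequality, $E$ has conditional probability at least $\frac12$. Thus $\Pr(E)\ge q_0^{-1/2}$ if $c_2$ is small.

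Take $n=\lfloor e^{c_3N/2}\rfloor$, and fix a matrix for which (9) holds conditionally. This does not change $\Pr(E)$. Form the block-diagonal design with $q_0$ copies of that matrix, so that $q=q_0^2$. The sampler acts independently on the copies. With probability tending to one, $E$ occurs in some copy. In the first such copy, the chain stays in $\mathcal B$ up to time $n$ while $\tilde u\notin\mathcal B$, except with probability $9q_0e^{-c_3N/2}\to0$. The set that separates the two is determined by the starting point, which proves (a).

*Proof of (b).* Absorbing a constant into the design, we may take $u_i\sim\nu\mathrm N(0,1)+(1-\nu)\mathrm N(0,\gamma)$. Put $b=\delta^2/4$ and $k=\lfloor2\nu q/3\rfloor$. Choose $\nu$ so small that $R\ge R_0$. For small enough $\gamma$,
$$
0.9\nu\le\Pr(|u_1|\ge b)\le\Pr(|u_1|\ge b/2)\le1.1\nu,
$$
$$
\mathrm E[u_1^2;|u_1|<b]\le2\nu b^3,\qquad\mathrm Eu_1^2\le1.1\nu .
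$$
So Lemma 5 applies. Since $r^2/q\to\frac83\nu b^3$, the law of large numbers gives $\Pr(E)\to1$. Now $N\asymp q$ and $\varepsilon\le e^{-c_3q}$ for some $c_3>0$.

Fix a design for which (9) holds with $n=\lfloor e^{c_3q/2}\rfloor$. For $t\le n$, the probability of $\{E,u^{(t)}\in\mathcal B\}$ tends to one uniformly, whereas $\Pr(E,\tilde u\in\mathcal B)\le9e^{-c_3q/2}$. Data processing to this event gives $J_t\ge c_3q/4$ for large $q$. $\square$

## 5 Practical implications

Predictions for individual subjects and outlier diagnostics are computed from the marginal posteriors of the effects and the weights. A small amount of information per block can in general alter all these marginals: one bit may select between two distant modes. Self-decomposability excludes this.

**Proposition 2.** *Assume (H1), and fix for each type a measurable function $g$ with $|g|\le1$. For every $\epsilon>0$ there is $C$, depending only on the types, $g$ and $\epsilon$, such that in every model (2) and for every record $O$,*
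$$
\sum_{i=1}^m\mathrm E\big|\mathrm E\{g(w_i)\mid O,Y\}-\mathrm E\{g(w_i)\mid Y\}\big|\le\epsilon m+C\,I(O;x\mid Y).
$$

*Proof.* Use (5) with a fixed $c$. It suffices to treat the copy $(O',x',Y')$. Put $G_i=g(w_i')$. Approximating $g$ by continuous functions, we can choose $c$ so that $\|G_i-g(w_i)\|_2\le\epsilon^2/2$ for all types.

The pairs $(Y',\zeta)$ and $(Y,\zeta)$ determine each other, and $\zeta$ is independent of $x$. Therefore
$$
\|G_i-\mathrm E(G_i\mid Y',\zeta)\|_2\ge\|g(w_i)-\mathrm E\{g(w_i)\mid Y\}\|_2-\tfrac{\epsilon^2}2=\|G_i-\mathrm E(G_i\mid Y')\|_2-\tfrac{\epsilon^2}2 .
$$
Let $F_i=(Y',\zeta_1,\dots,\zeta_{i-1})$. Pythagoras' theorem now gives $\|\mathrm E(G_i\mid F_i)-\mathrm E(G_i\mid Y')\|_2\le\epsilon$.

The functions $w\mapsto\mathrm E\{\phi(\zeta_i)\mid w_i'=w\}$, with $\phi$ bounded, are dense in $L^1(f)$. Indeed, a bounded function $h$ orthogonal to all of them satisfies $\mathrm Eh(cw_i+z)=0$ for every $z$, and so vanishes by (A3). Choose $\phi$ so that this function is within $\epsilon$ of $g$.

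Given $w_i'$, the noise $\zeta_i$ is independent of $(O',F_i)$. With $I_i=I(O';\zeta_i\mid F_i)$, Pinsker's inequality yields
$$
\mathrm E\big|\mathrm E(G_i\mid O',F_i)-\mathrm E(G_i\mid Y')\big|\le3\epsilon+\|\phi\|_\infty\sqrt{2I_i}\le4\epsilon+CI_i .
$$
By Jensen's inequality, the same bound holds with $(O',Y')$ in place of $(O',F_i)$. Finally $\sum_iI_i\le I(O';x'\mid Y')$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. $\square$

Return to model (1). Let $g_i$ stand for $g(w_i)$, or for $g(\eta_i)$, with $|g|\le1$. Let $h_i^{(t)}$ be the value of $g_i-\mathrm E(g_i\mid\lambda,Y)$ at the state $\Phi^{(t)}$.

**Corollary 2.** *Under the conditions of Theorem 2, for every $\epsilon>0$ there is $C=C(\mathcal H,\bar k,g,\epsilon)$ such that*
$$
\frac1m\sum_{i=1}^m\mathrm E\Big(\frac1n\sum_{t=1}^nh_i^{(t)}\Big)^2\le\epsilon+C\Big(\frac1n+\frac{I_\lambda}m\Big).
$$

*Proof.* Let $t\ge2$. Apply Proposition 2 conditionally on $\lambda^{(t)}$, with $O=\Phi^{(0)}$; its statement involves only the joint law of $O$ and $x$. For $g(w_i)$, standardize $\theta^{(t)}$. For $g(\eta_i)$, standardize $\theta^{(t-1)}$ and use the function $\mathrm E\{g(\eta_i)\mid w_i\}$. In both cases the information term has mean at most $J_{t-1}$. Since $|h_i^{(0)}|\le2$,
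$$
\frac1m\sum_i\big|\mathrm E[h_i^{(0)}h_i^{(t)}]\big|\le2\epsilon+2C\{\omega(t-1)+I_\lambda/m\}.
$$
Choose $t_0\ge2$ with $C\omega(t_0-1)\le\epsilon$, and expand the square using stationarity. Lags below $t_0$ contribute at most $8t_0/n$, and the others at most $4\epsilon+2CI_\lambda/m$. $\square$

When $\lambda$ is known, the left side is the mean squared Monte Carlo error of the estimated posterior means, averaged over blocks. For the stationary chain, one run length then achieves a prescribed accuracy for every design and every number of subjects. When $\lambda$ is unknown and $I_\lambda=o(m)$, any error that persists is due to the slow motion of $\lambda$ itself.

## 6 Discussion

For data from the model and typical starting points, the block sampler forgets all but an arbitrarily small amount of information per weight in bounded time, apart from what the variance components retain. This holds for every design under (H1)–(H2). Some contaminated normal laws show that a condition on the mixing distribution is needed. Tails of index below two show that the conclusion cannot be strengthened to total variation, even if polynomial time is allowed.

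Three questions are left open. The first is the rate of $\omega$, which the compactness argument in Section 4.3 does not provide. The second concerns initialization: Theorem 2 does not exclude traps of exponentially small posterior mass, and we do not know whether a bounded number of iterations suffices from a computable starting point. The third concerns a single fixed effect or variance component, whose autocorrelation is not controlled by an average over blocks.

## Appendix A: Auxiliary results

**(A1)** (Sato, 1999, Corollary 15.11 and Sections 21 and 24.) A positive self-decomposable variable $V$ satisfies
$$
\mathrm Ee^{-tV}=\exp\Big\{-c_0t-\int_0^\infty(1-e^{-tv})\frac{\kappa(v)}v\,dv\Big\},
$$
where $c_0\ge0$ and $\kappa\ge0$ is non-increasing with limit zero. If $V$ is not constant, then $\kappa\ne0$ and $V$ is unbounded. Differentiation and uniqueness of Laplace transforms give, for measurable $\phi\ge0$,
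$$
\mathrm E[V\phi(V)]=c_0\,\mathrm E\phi(V)+\int_0^\infty\kappa(t)\,\mathrm E\phi(V+t)\,dt .
$$

**(A2)** (Bondesson, 1992, Chapters 3 and 5.) Every probability density of the form (4) is hyperbolically completely monotone. Such densities are generalized gamma convolutions, and hence self-decomposable.

**(A3)** (Wiener's theorem; Rudin, 1991, Chapter 9.) If the Fourier transform of $f\in L^1(\mathbb R^k)$ has no zeros, the translates of $f$ span a dense subspace of $L^1(\mathbb R^k)$.

**(A4)** (Davidson and Szarek, 2001, Theorem II.13.) For an $N\times j$ standard normal matrix with $j\le N$, and for $t>0$, $\Pr(\sigma_{\min}\le\sqrt N-\sqrt j-t)\le e^{-t^2/2}$.
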